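# The optimal stability exponent for a Lipschitz obstacle in a planar Stokes–Brinkman flow with complete internal data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a no-slip obstacle in a two-dimensional Stokes–Brinkman flow is determined when the velocity is known in the whole domain, for every boundary traction, with an error $\delta$ in operator norm. We construct a Lipschitz obstacle with a boundary point at which *all* flows vanish to infinite order. As a result, Hölder stability fails even for these data, among obstacles with Lipschitz constant $3$ and a small fixed chart radius. Conversely, within a uniform class of Lipschitz obstacles with connected complement, each obstacle is determined up to a Hausdorff distance $\exp(-|\log\delta|^{1/2-\varepsilon})$, once $\delta$ is small in terms of the obstacle and of $\varepsilon>0$. The example shows that the exponent $1/2$ cannot be increased.

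## 1. Introduction

The subject of this paper is the recovery of an obstacle $\omega$ in a porous medium $\Omega\subset\mathbb R^2$ from the velocity of a Stokes–Brinkman flow measured throughout $\Omega$. Hrizi, Malek and Hassine [13] treat this problem for Lipschitz obstacles by penalized least squares and the topological gradient. Their stability statement [13, Theorem 3.4] has no rate. We ask which rate the inverse problem allows, whatever the method. The velocity vanishes on the obstacle and is analytic outside it, so one might expect a Hölder rate, at least with many experiments.

Reconstruction methods for related problems are given by Lechleiter and Rienmüller [16] for boundary data and by Aguayo, Bertoglio and Osses [2] for internal data. Ballerini [5] proved a log-log estimate for regular obstacles in a Stokes flow from one boundary measurement. The instability examples of Di Cristo and Rondi [10] rely on the smoothing between the unknown and distant sensors. With complete internal data there is no such smoothing, and the issue is how fast flows can vanish at the wall.

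In a wedge the leading order of vanishing is finite (Moffatt [17]). At a $C^{6,\alpha}$ boundary no nonzero clamped biharmonic function vanishes to infinite order (Alessandrini, Rosset and Vessella [4]). For individual harmonic functions see [1, 14]. By Harnack's inequality, harmonic functions cannot all vanish to infinite order at a point of a Lipschitz boundary. We show that no-slip flows can. We know of no earlier example of this kind.

Let $\mathfrak m(\omega,\delta)$ be the supremum of the Hausdorff distances from $\omega$ to obstacles of the same Lipschitz class whose complete internal data differ by at most $\delta$. All obstacles have connected complement. For small $\delta$ we prove
$$\exp\Big(-C\sqrt{|\log\delta|\,\log|\log\delta|}\Big)\le\mathfrak m(\omega,\delta)\le\exp\big(-|\log\delta|^{1/2-\varepsilon}\big).$$
The lower bound holds for a constructed obstacle, in classes with Lipschitz constant at least $3$ and small chart radius (Theorem 4.4). The upper bound holds for every obstacle, with a threshold for $\delta$ that depends on $\omega$ and $\varepsilon$ (Theorem 5.4). Both include the Stokes case.

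The construction uses Vekua's representation of solutions [21] and Muskhelishvili's reduction of the no-slip condition to a finite system when the conformal map is rational [18]. Clustered poles also appear in the numerical method of [7]. We prescribe a flow whose order of vanishing rises from $k$ to $k+n$ and solve for the wall. We then do this for $k=1,\dots,n$ simultaneously. The idea of lowering the top growth rate by exchanging modes is familiar from Lyapunov exponents [6]. For the upper bound, too many rapidly decaying flows would give a regularized determinant too many zeros. Counting zeros in this way is standard in spectral theory [9, 12]. The passage to global flows uses the duality behind quantitative Runge approximation [20].

Section 2 formulates the problem and Section 3 prepares the building blocks. Section 4 constructs the obstacle, Section 5 proves the stability estimate, and Section 6 lists what remains open.

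## 2. The problem setting

### 2.1. Notation

We identify $(x_1,x_2)$ with $z=x_1+ix_2$ and write $\partial,\bar\partial$ for the complex derivatives. We set $B_r=\{|z|<r\}$ and $\Pi=\{\operatorname{Re}s>0\}$. A function $F$ is *symmetric* if $F(\bar s)=\overline{F(s)}$. Positive constants $c,C$ may change from line to line.

For a Lipschitz function $\eta$ with $\eta(0)=0$, let $D_\eta=\{x_1>\eta(x_2)\}$. Given $a\ge0$, let $\mathcal S(\eta,r)$ be the space of real $\phi\in H^2(B_r)$ that vanish outside $D_\eta$ and satisfy
$$\Delta^2\phi=4a\,\Delta\phi\quad\text{in }D_\eta\cap B_r.\tag{2.1}$$
We put $E(\phi,r)=\|\nabla^2\phi\|_{L^2(B_r)}$. We say that $\phi$ has *parity* $\kappa=\pm1$ if $\phi(\bar z)=\kappa\phi(z)$.

### 2.2. The studied problem

Let $\Omega$ be a bounded connected Lipschitz domain. Let $\Sigma\subset\partial\Omega$ be nonempty and relatively open, and put $\Gamma=\partial\Omega\setminus\Sigma$. For $\nu>0$ and $\alpha\ge0$ the flow solves
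$$\begin{cases}-\nu\Delta\psi+\alpha\psi+\nabla p=0,\quad\operatorname{div}\psi=0&\text{in }\Omega\setminus\overline\omega,\\ \psi=0&\text{on }\Gamma\cup\partial\omega,\\ (2\nu e(\psi)-p\mathrm I)\mathbf n=g&\text{on }\Sigma,\end{cases}$$
where $e(\psi)$ is the symmetric gradient.

The class $\mathcal U(r_0,L)$ consists of the nonempty open sets $\omega\Subset\Omega$ with $\Omega\setminus\overline\omega$ connected and with the following property. Each point of $\partial\omega$ is the origin of Cartesian coordinates in which the rectangle $\{|x_1|<(L+1)r_0,\ |x_2|<r_0\}$ lies in $\Omega$, and within it $\omega=\{x_1<\eta(x_2)\}$ for some $L$-Lipschitz $\eta$.

Let $\mathcal V(\omega)$ be the space of divergence-free $H^1(\Omega)$ fields vanishing on $\Gamma$ and in $\omega$. Let $H^{-1/2}(\Sigma)$ be the dual of the space of $H^{1/2}(\partial\Omega)$ fields vanishing on $\Gamma$. The weak solution $\psi=\mathcal M_\omega g\in\mathcal V(\omega)$ is defined by
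$$\mathcal A(\psi,v):=\int_\Omega 2\nu\,e(\psi):e(v)+\alpha\,\psi\cdot v=\langle g,v\rangle\qquad(v\in\mathcal V(\omega)).$$
Every obstacle in the class contains a disc of fixed radius, so Korn's inequality makes $\mathcal A$ uniformly coercive. In each boundary chart, $\psi=\nabla^\perp\phi$ with $\phi\in\mathcal S(\eta,r_0)$ and $a=\alpha/(4\nu)$.

For $j=0,1$ define
$$\mathfrak m_j(\omega,\delta)=\sup\Big\{d_H(\overline\omega,\overline{\omega'}):\ \omega'\in\mathcal U(r_0,L),\ \|\mathcal M_\omega-\mathcal M_{\omega'}\|_{H^{-1/2}(\Sigma)\to H^j(\Omega)}\le\delta\Big\},$$
where $d_H$ is the Hausdorff distance. Then $\mathfrak m_1\le\mathfrak m_0$. We bound $\mathfrak m_1$ from below and $\mathfrak m_0$ from above.

**Remark 2.1.** At noise level $\delta$, the data $\mathcal M_\omega$ are compatible with every $\omega'$ in this supremum. Hence any reconstruction method has worst-case error at least $\mathfrak m_1(\omega,\delta)/2$, however many tractions it uses.

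## 3. Preliminary results

We use three standard facts.

First, a function vanishing outside $D_\eta$ vanishes on a sector, so Poincaré's inequality applies to it on $B_r$ and on $B_{2r}\setminus B_r$. For $\phi\in\mathcal S(\eta,2r)$ and $ar^2\le1$, Caccioppoli's inequality gives
$$E(\phi,r)\le Cr^{-1}\|\nabla\phi\|_{L^2(B_{2r}\setminus B_r)}.\tag{3.1}$$

Second, let $\Delta(\Delta-4a)w=0$ in a connected open set $V$, let $B\subset V$ be a disc, and let $V'\Subset V$. Propagation of smallness for analytic solutions [15] gives $C$ and $\vartheta\in(0,1)$, independent of $w$, with
$$\|w\|_{H^2(V')}\le C\|w\|_{L^2(B)}^{\vartheta}\|w\|_{L^2(V)}^{1-\vartheta}.\tag{3.2}$$
This applies to the components of a velocity field.

Third, let $U$ be bounded and star-shaped with respect to a disc. Friedrichs' inequality (see [8]) states that square-integrable holomorphic functions satisfy
$$\Big|\int_Uq_1q_2\Big|\le(1-c)\|q_1\|\|q_2\|\ \text{ if }\int_Uq_1=0,\qquad\|q\|\le C\|\operatorname{Re}q\|\ \text{ if }\int_U\operatorname{Im}q=0.\tag{3.3}$$
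The norms are those of $L^2(U)$. The constants depend only on the ratio of $\operatorname{diam}U$ to the radius of the disc.

### 3.1. Representation of flows

Let $z=Z(s)$ be a symmetric rational function mapping $\Pi$ conformally onto $D_\eta$, with $Z(0)=0$. Let $F$ be holomorphic in $\Pi$ and continuous on $\overline\Pi$, and put $IF(s)=\int_0^sF\,dZ$. Choose $\iota\in\{1,i\}$ with $\iota^2=\kappa$. For holomorphic $h$, set
$$\phi=2\operatorname{Re}\,\iota\Big(h+\sum_{j\ge0}\frac{a^j\bar Z^{j+1}}{(j+1)!}I^jF\Big).\tag{3.4}$$
Then $\partial\bar\partial\phi-a\phi=2\operatorname{Re}\iota(F_z-ah)$ is harmonic, so $\phi$ solves (2.1). It has parity $\kappa$ if $F$ and $h$ are symmetric. Differentiation gives
$$\iota^{-1}\partial\phi=h_z+\bar Z\frac{F'}{Z'}+\kappa\bar F+\mathcal EF,\qquad\mathcal EF=\sum_{j\ge1}a^j\Big(\frac{\bar Z^{j+1}I^{j-1}F}{(j+1)!}+\kappa\frac{Z^j\,\overline{I^jF}}{j!}\Big).\tag{3.5}$$
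For $a=0$ and the flat wall, $F=s^k$ yields the no-slip polynomial $Q_k$, homogeneous of degree $k+1$, with
$$\iota^{-1}\partial Q_k=k(z+\bar z)z^{k-1}+\kappa\big(\bar z^k-(-z)^k\big).\tag{3.6}$$
It is nonzero unless $(k,\kappa)=(1,-1)$.

### 3.2. Blocks

Let $q_0\ge6$ and $\lambda_0\ge13$ be absolute integers, fixed in Lemma 3.1. A *block* is a pair of positive integers $(\lambda,m)$ with $m=1$ or $\lambda\ge\lambda_0$. We assume $\lambda,m\le n$, where $n\ge2$. Put $b_j=j^{-q_0}$ for $1\le j\le m$, and
$$F_*=s^\lambda\prod_j\frac s{s+b_j},\qquad u=\frac{sF_*'}{F_*}=\lambda+\sum_j\frac{b_j}{s+b_j},$$
$$\beta=\prod_j\frac{s-b_j}{s+b_j},\qquad\Theta_*=\frac{F_*(-s)}{F_*'(s)}=\frac{(-1)^\lambda s}{u\beta}.$$
Thus $F_*$ has order $\lambda$ at infinity and order $\lambda+m$ at zero. On $\overline\Pi$ we have $\lambda\le\operatorname{Re}u\le|u|\le\lambda+m$.

For $y>0$ write $u(iy)=\lambda+X-iY$, so that
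$$X=\sum_j\frac{b_j^2}{b_j^2+y^2},\qquad Y=\sum_j\frac{b_jy}{b_j^2+y^2}.$$
Let $N(y)=\#\{j:b_j\ge y\}$. Then $X\ge N/2$ and
$$Y\le\sum_{j\le N}(j/N)^{q_0}+\sum_{j>N}\big((N+1)/j\big)^{q_0}\le3+3N/q_0.\tag{3.7}$$
If $N\ge1$, this gives $Y^2\le(3+X)^2\le X^2+24X$. If $N=0$, then $Y\le2/y$ and $X\ge1/(2y^2)$, so $Y^2\le8X$. If $m=1$, then $Y^2\le X$. Hence every block satisfies
$$Y^2\le X^2+(2\lambda-1)X.\tag{3.8}$$

**Lemma 3.1.** *One can choose $q_0,\lambda_0$ so that the following holds. Each block has a simple closed curve $\gamma\subset\Pi$ of length at most $C$, surrounding the $b_j$, on which $|\tau|\le5$, $\operatorname{Re}\tau\ge n^{-C}$ and $|\beta(\tau)|\ge c$. If $\lambda\ge\lambda_0$, then*
$$\int_\gamma\frac{|\Theta_*(\tau)|}{|s+\tau|^2}\,|d\tau|\le1\qquad(s\in i\mathbb R).\tag{3.9}$$

*Proof.* Put $d(y)=y/(2+Y(y))$. Since $|Y'|\le Y/y$, we have $|d'|\le2d/y\le1$. Take the two sides $\tau=d(y)\pm iy$, for $b_m/(4m)\le y\le4$, and join them in $\Pi$ by two circular arcs centred at $0$.

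On the arcs, $\operatorname{Re}\tau\ge|\tau|/3$ and $|\beta|\ge c$. On the sides,
$$\log|\beta|^{-2}\le\sum_j\frac{4b_j\,d}{|\tau-b_j|^2}\le\frac{C\,d\,Y}y\le C,\qquad|u|\ge c(\lambda+N).$$
These constants do not depend on $q_0$. The arcs contribute at most $C/\lambda$ to (3.9).

On the sides, $|s+\tau|^2\ge d(y)^2+(y-|s|)^2$, and (3.7) gives
$$|\Theta_*|\le\frac{Cy}{\lambda+N}\le C\Big(\frac1\lambda+\frac1{q_0}\Big)d(y).$$
Where $|y-|s||\le y/2$, the numbers $d(y)$ and $d(|s|)$ are comparable, so this part contributes at most $C(1/\lambda+1/q_0)$. The remaining part contributes at most
$$C\int_{b_m/(4m)}^4\frac{dy}{y(\lambda+N)}\le C\Big(\frac1\lambda+\sum_{j<m}\frac{q_0}{j(\lambda+j)}+\frac{\log4m}{\lambda+m}\Big)\le Cq_0\frac{\log\lambda}\lambda.$$
Choose first $q_0$ and then $\lambda_0$ large. ∎

Let $\mathcal R$ be the real span of the functions $1/(s+b_j)$, with inner product $\langle G_1,G_2\rangle=\operatorname{Re}\int_{i\mathbb R}G_1\bar G_2\,|ds|$. The map $G\mapsto G^\sharp=\beta(s)G(-s)$ is an isometric involution of $\mathcal R$. For symmetric $h$, let $Ph\in\mathcal R$ be the function that agrees with $h$ at the $b_j$. If $h$ is in the Hardy space of $\Pi$, then $Ph$ is its orthogonal projection onto $\mathcal R$.

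If $h$ is holomorphic on and inside $\gamma$, and $-s$ lies outside $\gamma$, the residue theorem gives
$$(Ph)^\sharp(s)=-\frac1{2\pi i}\oint_\gamma\frac{h(\tau)}{\beta(\tau)}\frac{d\tau}{s+\tau}.$$
Hence $\|Ph\|\le n^C\max_\gamma|h|$. Taking $h=G^\sharp$ with $\|G\|=1$, we also obtain
$$\begin{aligned}|G|+(1+|s|)|G'|&\le n^C&&\text{on }\overline\Pi,\\|G(s)|&\le n^C/|s|&&\text{for }|s|\ge10,\\|G(s)-G(0)|&\le n^C|s|&&\text{for }|s|\le n^{-C}.\end{aligned}\tag{3.10}$$

Given a sign $\varsigma$ and an integer $1\le\mu\le2n$, we seek $F=s^\mu\Phi$, with $\Phi=1+G$ and $G\in\mathcal R$, such that
$$F(-s)+\varsigma\,\Theta_*(s)F'(s)\ \text{ has no pole in }\Pi.\tag{3.11}$$
For $a=0$, the case $\mu=1$, $\varsigma=\kappa$ describes a wall carrying the flow $F_*$, and the case $\varsigma=-1$ describes other flows along that wall. After division by $\varsigma\Theta_*s^{\mu-1}$, the condition says that $\mu\Phi+s\Phi'\pm u\beta\,\Phi(-s)$ vanishes at the $b_j$. Equivalently,
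$$\mathcal L^\pm_\mu G:=P[\mu G+sG'\pm uG^\sharp]=-\mu P1.\tag{3.12}$$

**Lemma 3.2.** *If $\mu\le\lambda$ or $\mu\ge\lambda+m+1$, then $\|(\mathcal L_\mu^\pm)^{-1}\|\le2$, and (3.11) has a unique solution, with $\|G\|\le n^C$. If in addition $\mu\ne\lambda$, then $|\Phi(0)|\ge n^{-C}$.*

*Proof.* Integration by parts gives $\langle sG',G\rangle=-\frac12\|G\|^2$. Therefore
$$\langle\mathcal L^\pm_\mu G,G\rangle\ge(\mu-\tfrac12-\lambda-m)\|G\|^2,$$
which gives the bound on the inverse for every $\mu\ge\lambda+m+1$.

For $\mu\le\lambda$ we test with $G^\sharp$. On the axis, $\overline{G^\sharp}=G/\beta$, and $s\beta'/(2\beta)$ is imaginary with modulus $Y$. Integrating by parts,
$$|\langle\mu G+sG',G^\sharp\rangle|=\Big|\operatorname{Re}\int\Big(\mu-\frac12+\frac{s\beta'}{2\beta}\Big)\frac{G^2}\beta|ds|\Big|\le\int\sqrt{(\mu-\tfrac12)^2+Y^2}\ |G|^2|ds|.$$
By (3.8) the square root is at most $\lambda+X-\frac12$. Since $\langle uG^\sharp,G^\sharp\rangle=\int(\lambda+X)|G|^2|ds|$, we again get $\|\mathcal L^\pm_\mu G\|\ge\frac12\|G\|$.

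Finally, $G_1=(\Phi-\Phi(0))/s$ belongs to $\mathcal R$, and (3.12) becomes
$$\mathcal L^\mp_{\mu+1}G_1=-\mu\,\Phi(0)\,P[1/s].$$
If $\mu\neq\lambda$, the first part applies to $\mu+1$, so $\|G_1\|\le n^C|\Phi(0)|$. Since $1-\Phi(0)=\lim_{s\to\infty}sG_1$, (3.10) gives $1\le n^C|\Phi(0)|$. ∎

**Lemma 3.3.** *Suppose $(\lambda,\kappa)\ne(1,-1)$, and let $Z_*$ solve (3.11) with $\mu=1$ and $\varsigma=\kappa$. Then $|\arg Z_*'|\le\pi/4$ and $1/3\le|Z_*'|\le3$ on $\overline\Pi$.*

*Proof.* Comparing residues in (3.11) gives
$$Z_*'(s)=1-\frac\kappa{2\pi i}\oint_\gamma\frac{\Theta_*(\tau)Z_*'(\tau)}{(s+\tau)^2}\,d\tau.$$
If $\lambda\ge\lambda_0$, then (3.9) and the maximum principle yield $\sup|Z_*'-1|\le\frac14\sup|Z_*'|$. Hence $|Z_*'-1|\le1/3$.

If $m=1$, the same formula gives $Z_*'=1+t/(s+1)^2$. Here $t=2/\lambda$ if $\kappa(-1)^\lambda=-1$, and $t=-2/(\lambda+1)$ otherwise. In the second case $\lambda\ge2$, so $|Z_*'-1|\le2/3<\sin(\pi/4)$. For $t=2$,
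$$Z_*'(iy)=\frac{3+y^4-4iy}{(1+y^2)^2}.$$
Its real part is at least $3/4$, and $4|y|\le3+y^4$. Convexity and the maximum principle now cover $0<t\le2$. ∎

## 4. A wall at which all flows vanish to infinite order

Let $A$ be a large absolute constant, let $n$ be large, and put $T=3An\log n$. In the next two proofs $C$ does not depend on $A$ or $n$. Let $\mathcal K=\{1,\dots,n\}$ if $\kappa=1$, and $\mathcal K=\{2,\dots,n\}$ if $\kappa=-1$.

**Lemma 4.1.** *There are absolute constants $A,C_1$ such that the following holds for large $n$, $\kappa=\pm1$ and $0\le a\le e^{-C_1T}$. There exist a smooth even $\eta$, with $\eta(0)=0$, $|\eta|\le3$ and $|\eta'|\le3/2$, and functions $\phi_k\in\mathcal S(\eta,e^{3T})$ of parity $\kappa$, for $k\in\mathcal K$, such that*
$$\begin{gathered}|\nabla\phi_k-\nabla Q_k|\le e^{-T/2}|z|^k\quad\text{in }D_\eta\cap\{e^T\le|z|<e^{3T}\},\\E(\phi_k,e^{-4T})\le e^{-nT}.\end{gathered}\tag{4.1}$$

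*Proof.* **Step 1: the unknowns.** We list blocks by going through $k\in\mathcal K$ in decreasing order. If $k\ge\lambda_0$, append $(k,n)$. If $k<\lambda_0$, append
$$(k,1),\ (k+1,1),\ \dots,\ (\lambda_0-1,1),\ (\lambda_0,n+k-\lambda_0).$$
We call $k$ the *owner* of these blocks. There are $M\le2n$ blocks, and the $l$-th is placed at scale $\rho_l=n^{-Al}$.

Suppose block $l$ is $(\lambda,m)$ and has owner $o$. Set $\mu_{ol}=\lambda$ and $\Phi_{ol}=F_*/s^\lambda$. For the other indices set
$$\mu_{kl}=k\quad(k\in\mathcal K,\ k<o),\qquad\mu_{kl}=k+n\quad(k>o),\qquad\mu_{0l}=1.$$
The index $0$ stands for the wall. For $k\in\mathcal K\setminus\{o\}$ we have $\mu_{kl}<\lambda$ or $\mu_{kl}\ge\lambda+m+1$.

For $k\ne o$, let $G_{kl}^*$ solve (3.11) with $\mu=\mu_{kl}$, where $\varsigma=\kappa$ for $k=0$ and $\varsigma=-1$ otherwise. The unknowns are $\Phi_{kl}=1+G_{kl}$, in the finite-dimensional compact convex set
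$$\|G_{kl}-G^*_{kl}\|\le n^{-A/2}.\tag{4.2}$$
For large $A$, Lemmas 3.2 and 3.3 give $\|G_{kl}\|\le n^C$ and $|\Phi_{kl}(0)|\ge n^{-C}$. Define
$$Z=R_0=s\prod_l\Phi_{0l}(s/\rho_l),\qquad R_k=s^k\prod_l\Phi_{kl}(s/\rho_l)\quad(k\in\mathcal K).$$
Expand the factors with $l'<l$ at zero and those with $l'>l$ at infinity. By (3.10), on $n^{-A/2}\le|\tau|\le n^{A/2}$,
$$\begin{gathered}R_k(\rho_l\tau)=c_{kl}\,\tau^{\mu_{kl}}\Phi_{kl}(\tau)\,(1+\epsilon_{kl}(\tau)),\\|\epsilon_{kl}|+|\tau\epsilon_{kl}'|\le n^{C-A}(|\tau|+|\tau|^{-1}).\end{gathered}\tag{4.3}$$
Here $c_{kl}\ne0$ is real and $\epsilon_{kl}$ is holomorphic. For $l=1$, the term $|\tau|$ and the upper restriction on $|\tau|$ are absent. For $l=M$, the term $|\tau|^{-1}$ and the lower restriction are absent.

**Step 2: the wall.** On the part of the $l$-th annulus in $\overline\Pi$, (4.3) gives
$$Z'(\rho_l\tau)=\Big(\prod_{l'<l}\Phi_{0l'}(0)\Big)\big(Z_*'(\tau)+O(n^{C-A/2})\big).$$
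Each factor of the product lies in $[1/4,4]$. By Lemma 3.3, on $\overline\Pi$,
$$|\operatorname{Im}Z'|\le\tfrac32\operatorname{Re}Z',\qquad e^{-Cn}\le\operatorname{Re}Z'\le e^{Cn}.$$
Thus $Z$ is injective and maps $\Pi$ onto $D_\eta$, with $\eta$ smooth and even, $\eta(0)=0$ and $|\eta'|\le3/2$. Also $|Z(s)-s|\le1$ for $|s|\ge1$, so $|\eta|\le3$.

**Step 3: the Brinkman term.** Fix $k\in\mathcal K$. Let $W$ be the product of $s^k$ and the factors of $R_k$ whose blocks $k$ owns. On the imaginary axis, $|W|$ increases with $|s|$ and $|W'/W|\le2n/|s|$. Hence
$$|W^{-1}I(Wh)|\le e^{Cn}|s|\sup|h|,\qquad\big(W^{-1}I(Wh)\big)'=Z'h-\frac{W'}W\,W^{-1}I(Wh).$$
It follows that $h\mapsto W^{-1}I(Wh)$ has norm at most $e^{CT}$ on the Sobolev space $H^1$ of the segment $\{s\in i\mathbb R:|s|\le2e^{4T}\}$. The same bound holds for multiplication by $Z$, $\bar Z$ and $W/\bar W$, and for the norm of $R_k/W$.

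Let $\chi$ be an even cutoff on that segment, equal to $1$ for $|s|\le e^{4T}$. Then $h\mapsto\chi\,\mathcal E(Wh)/\bar W$ has norm at most $ae^{CT}$ into $H^1(i\mathbb R)$.

Let $\mathcal H$ be the space of symmetric Hardy functions on $\Pi$ with boundary values in $H^1(i\mathbb R)$. The symmetric part of $H^1(i\mathbb R)$ is the orthogonal sum $\mathcal H\oplus\overline{\mathcal H}$. For large $C_1$, a Neumann series therefore gives $H,\tilde H\in\mathcal H$, depending continuously on the unknowns, with
$$\chi\,\frac{\mathcal E(R_k+WH)}{\bar W}=\kappa(\tilde H-\bar H)\ \text{ on }i\mathbb R,\qquad\sup_\Pi(|H|+|\tilde H|)\le e^{-2T}.\tag{4.4}$$
Set $F_k=R_k+WH$ and $\tilde F_k(s)=R_k(-s)+W(-s)\tilde H(s)$. Then
$$\kappa\bar F_k+\mathcal EF_k=\kappa\tilde F_k\qquad(s\in i\mathbb R,\ |s|\le e^{4T}).\tag{4.5}$$
Put also $F_0=Z$ and $\tilde F_0(s)=Z(-s)$. Each $\tilde F_k$ is meromorphic in $\Pi$, with at most simple poles at the points $\rho_lb_j$.

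**Step 4: removing the poles.** Fix block $l$, with owner $o$, and write $s=\rho_l\tau$. Let $\mathsf O$ denote any symmetric function of $\tau$ that is holomorphic on and inside $\gamma$, depends continuously on the unknowns, and is bounded there, with its derivative, by $n^{C-A}$.

The function $W$ has an expansion like (4.3), without the factor $\Phi_{kl}$ if $k\ne o$. Its constant is at most $n^{Cn}|c_{kl}|\le e^T|c_{kl}|$ in modulus. So (4.3), (4.4) and Cauchy's estimates give
$$F_o=c_{ol}F_*(\tau)(1+\mathsf O),\qquad\tilde F_o=c_{ol}F_*(-\tau)(1+\mathsf O).$$
For $k\ne o$, with $\mu=\mu_{kl}$ and $\Phi=\Phi_{kl}$, they give
$$F_k=c_{kl}\tau^\mu(\Phi(\tau)+\mathsf O),\qquad\tilde F_k=c_{kl}(-\tau)^\mu\big(\Phi(-\tau)(1+\mathsf O)+\mathsf O\big).$$
Since $|u|\ge1$, we have $\Theta_l:=\tilde F_o/F_o'=\rho_l\Theta_*(\tau)(1+\mathsf O)$. With the signs of Step 1, we require that
$$\tilde F_k+\varsigma\,\Theta_lF_k'\ \text{ have no pole at the points }\rho_lb_j\qquad(k\ne o).\tag{4.6}$$
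Divide as in (3.12), and note that $\beta\,\Phi(-\tau)=\beta+G^\sharp_{kl}$ is holomorphic and bounded by $n^C$ in $\Pi$. Then (4.6) becomes
$$G_{kl}=G^*_{kl}-(\mathcal L_\mu^\pm)^{-1}Ph_{kl},\qquad h_{kl}=\mathsf O.$$
The last term has norm at most $n^{C-A}$, which is at most $n^{-A/2}$ for large $A$. Brouwer's theorem on the set (4.2) solves all these equations at once.

**Step 5: the flows.** For $k\in\mathcal K$,
$$Z(-s)F_k'+\kappa\tilde F_kZ'=\big(Z(-s)+\kappa\Theta_lZ'\big)F_k'+\kappa Z'\big(\tilde F_k-\Theta_lF_k'\big).$$
By (4.6) and the definition of $\Theta_l$, this function has no pole in $\Pi$. We may therefore take $F=F_k$ and $h_z=-Z(-s)F_k'/Z'-\kappa\tilde F_k$ in (3.4). The resulting function satisfies
$$\iota^{-1}\partial\phi_k=\big(Z(\bar s)-Z(-s)\big)\frac{F_k'}{Z'}+\kappa(\bar F_k-\tilde F_k)+\mathcal EF_k.\tag{4.7}$$
Since $H'$ is a Hardy function, $(\operatorname{Re}s)H'(s)\to0$ uniformly at the axis. By (4.5), $\nabla\phi_k$ is continuous up to the wall and vanishes on it for $|s|<e^{4T}$. Also $\Delta\phi_k$ is square integrable on bounded subsets of $D_\eta$. Normalize $\phi_k(0)=0$ and extend by zero. The Laplacian of the extension has no boundary term, so $\phi_k\in\mathcal S(\eta,e^{3T})$.

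For $e^T/2\le|s|\le2e^{3T}$ we have $Z=s+O(1)$ and $R_k=s^k(1+O(e^{-T}))$, with the corresponding bounds for derivatives. There $|W(\pm s)|\le2|s|^k$ and, for large $C_1$, $|\mathcal EF_k|\le e^{-T}|s|^k$. Moreover $(\operatorname{Re}s)|H'|\le\sup|H|$. So (4.7) differs from (3.6) by $O(n^2e^{-T}|z|^k)$, which gives the first estimate in (4.1).

If $|z|\le2e^{-4T}$, then $|s|\le e^{-3T}$. Every $\rho_lb_j$ exceeds $2e^{-T}$, so
$$|R_k(\pm s)|+|W(\pm s)|\le e^{CT}|s|^k(e^T|s|)^n.$$
Hence (4.7) is bounded there by $e^{CT-2nT}$, and (3.1) gives the second estimate. ∎

We next pass from these flows to all flows of the same parity.

**Lemma 4.2.** *In the setting of Lemma 4.1, let $\tilde\eta$ be even and $2$-Lipschitz, with $\tilde\eta(0)=0$ and $\tilde\eta=\eta$ for $e^{-5T}\le|x_2|\le e^{3T}$. For large $n$, every $\phi\in\mathcal S(\tilde\eta,e^{3T})$ of parity $\kappa$ satisfies*
$$E(\phi,e^{-4T})\le e^{-cnT}E(\phi,e^{3T}).$$

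*Proof.* **Step 1: one reduction of the radius.** We claim that there is an absolute $\theta\in(0,1)$ with the following property. If $e^{2T}\le r\le e^{3T}$ and $\phi\in\mathcal S(\eta,r)$ has parity $\kappa$, then there are real $c_k$ with
$$|c_k|\le C^nE(\phi,r),\qquad E\Big(\phi-\sum_{k\in\mathcal K}c_k\phi_k,\ \theta r\Big)\le e^{-n}E(\phi,r).\tag{4.8}$$

Rescale to $r=1$, replacing $\phi_k$ by $r^{-k-1}\phi_k(r\,\cdot)$, and assume $E(\phi,1)=1$. The wall now lies in $|x_1|\le w:=3e^{-2T}$, and the rescaled $a$ is at most $e^{-T}$. Let $D$ be the rescaled fluid domain. Let $V\subset\{x_1>-w\}$ be a translate of a fixed smooth bounded domain, even in $x_2$, that contains $B_2\cap\{x_1>-w\}$. Let $\chi\in C_c^\infty(B_1)$ be radial and equal to $1$ on $B_{1/2}$.

The commutator $[\Delta^2,\chi]\phi$ is bounded in $H^{-1}$. Hence the solution $\phi_*\in H_0^2(V)$ of $\Delta^2\phi_*=[\Delta^2,\chi]\phi$ is bounded in $H^3(V)$. In $V\cap D$,
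$$\Delta^2(\chi\phi-\phi_*)=4a\chi\Delta\phi.$$
Cutting off $\phi_*$ between $x_1=w$ and $x_1=2w$ gives an element of $H^2_0(V\cap D)$. By Poincaré's inequality in $x_1$ and the embedding $H^1\subset L^4$, this changes $\phi_*$ in $H^2$ by at most
$$C\|\nabla^2\phi_*\|_{L^2(x_1<2w)}\le Cw^{1/4}.$$
Since $\chi\phi\in H^2_0(V\cap D)$, the energy estimate yields $\|\chi\phi-\phi_*\|_{H^2}\le C(w^{1/4}+a)\le Ce^{-T/2}$.

By reflection [11], $\phi_*$ extends to a bounded biharmonic function on a fixed disc about $z=-w$. A homogeneous no-slip biharmonic polynomial is determined by its second and third normal derivatives on the wall, and these are monomials of opposite parities. So each Taylor term of $\phi_*$ is a multiple of some $Q_k$:
$$\phi_*=\sum_kc_kQ_k(z+w),\qquad|c_k|\le C^k.$$
By (4.1) and (3.1), the left side of the second inequality in (4.8) is at most $C\theta^{-1}\big(C^ne^{-T/2}+(C\theta)^n\big)$. This proves (4.8) for small $\theta$ and large $n$.

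**Step 2: the case $\tilde\eta=\eta$.** Let $E(\phi,e^{3T})=1$. Apply (4.8) to the successive remainders, from $r=e^{3T}$ down to $r\approx e^{2T}$. There are at least $cT$ steps, so the last remainder has $E\le e^{-cnT}$. The total coefficient of each $\phi_k$ is at most $2C^n$. The second estimate in (4.1) now gives the result.

**Step 3: general $\tilde\eta$.** Put $R=e^{3T}$, $\rho=e^{-4T}$ and
$$\mathfrak a(f,h)=\int_{B_R}\nabla^2f:\nabla^2h+4a\nabla f\cdot\nabla h.$$
Let $\chi$ be radial, equal to $0$ on $B_{\rho/2}$ and to $1$ outside $B_\rho$. The two domains agree in $B_R\setminus B_{\rho/4}$.

Let $\phi^\circ$ minimize $\mathfrak a$ on $\chi\phi+H^2_0(D_\eta\cap B_R)$. It has parity $\kappa$, and $E(\phi^\circ,R)\le CE(\phi,R)$. The function $f=\phi-\chi\phi^\circ$ belongs to $H_0^2(D_{\tilde\eta}\cap B_R)$. The equations for $\phi$ and $\phi^\circ$ give
$$\mathfrak a(f,f)=\mathfrak a(\phi^\circ,\chi f)-\mathfrak a(\chi\phi^\circ,f)\le CE(\phi^\circ,\rho)E(f,\rho).$$
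Thus $E(\phi,\rho)\le CE(\phi^\circ,\rho)$, and Step 2 applies to $\phi^\circ$. ∎

These lemmas lead to the two main results of this section.

**Theorem 4.3.** *For every $a\ge0$ there is an even $2$-Lipschitz function $\eta$, smooth away from $0$ and with $\eta(0)=0$, that has the following property. For each $r_0>0$ and all sufficiently small $r$,*
$$E(\phi,r)\le\exp\Big(-c\,\frac{|\log r|^2}{\log|\log r|}\Big)E(\phi,r_0)\qquad\text{for all }\phi\in\mathcal S(\eta,r_0).$$
*The constant $c>0$ is absolute.*

*Proof.* For large $j$ take $n_j=2^j$, $\kappa_j=(-1)^j$ and $T_j=3An_j\log n_j$. Then $2T_j\le T_{j+1}\le3T_j$. Put $\ell_j=e^{-KT_j}$, where $K=\max(C_1,15)$. Since $a\ell_j^2\le e^{-C_1T_j}$, Lemma 4.1 provides a wall $\eta_j$ for the coefficient $a\ell_j^2$.

The sets $\ell_je^{-6T_j}\le|x|\le\ell_je^{4T_j}$ are disjoint. Choose even cutoffs $0\le\chi_j\le1$ supported in them, equal to $1$ for $\ell_je^{-5T_j}\le|x|\le\ell_je^{3T_j}$, with $|x\chi_j'|\le1/3$. Then
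$$\eta(x)=\sum_j\chi_j(x)\,\ell_j\,\eta_j(x/\ell_j)$$
is $2$-Lipschitz.

Given a small $r$, take the largest $j$ with $r\le\ell_{j+1}e^{-4T_{j+1}}$. Split $\phi$ into its even and odd parts. Lemma 4.2 applies to one of them at stage $j$ and to the other at stage $j+1$. Hence $E(\phi,r)\le2e^{-cn_jT_j}E(\phi,r_0)$. Finally, $T_j$ is comparable to $|\log r|$ and $n_j\ge cT_j/\log T_j$. ∎

**Theorem 4.4.** *Let $\Omega,\Sigma,\nu,\alpha$ be as in Section 2.2, and let $L\ge3$. For all sufficiently small $r_0$ there is a simply connected $\omega\in\mathcal U(r_0,L)$, with boundary smooth except at one point, such that for all small $\delta$,*
$$\mathfrak m_1(\omega,\delta)\ge\exp\Big(-C\sqrt{|\log\delta|\,\log|\log\delta|}\Big).$$
*In particular, no estimate $\mathfrak m_1(\omega,\delta)\le C\delta^\vartheta$ with $\vartheta>0$ holds.*

*Proof.* Close a small piece of the wall of Theorem 4.3 smoothly, to obtain $\omega\Subset\Omega$. Let $\omega_r\supset\omega$ be obtained by replacing $\eta$ with $\eta+(r-|x_2|)_+$. For small $r_0$ and all small $r$, both sets belong to $\mathcal U(r_0,L)$. Moreover $d_H(\overline\omega,\overline{\omega_r})\ge r/3$ and $\omega_r\setminus\omega\subset B_{3r}$.

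The field $\mathcal M_{\omega_r}g$ is the $\mathcal A$-orthogonal projection of $\mathcal M_\omega g$ onto $\mathcal V(\omega_r)$. Cutting off the local stream function $\phi$ of $\mathcal M_\omega g$ between the radii $3r$ and $6r$ gives an element of $\mathcal V(\omega_r)$. Therefore, for every $g$,
$$\|\mathcal M_\omega g-\mathcal M_{\omega_r}g\|_{H^1(\Omega)}\le CE(\phi,6r)\le\exp\Big(-c\,\frac{|\log r|^2}{\log|\log r|}\Big)\|g\|.$$
Take $|\log r|=C\sqrt{|\log\delta|\log|\log\delta|}$ with $C$ large. ∎

**Remark 4.5.** For every traction and every measurement $\psi^d$, replacing $\omega$ by $\omega_r$ changes the misfit $\int_\Omega|\psi-\psi^d|^2$ of [13, Section 4] by $O(r^N)$ for all $N$. No finite-order sensitivity of this misfit detects the perturbation.

## 5. The stability estimate

The auxiliary notation of Section 3.2 and Section 4 is no longer in force. We write $\|\cdot\|_p$ for the Schatten norm.

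**Lemma 5.1.** *Let $1<p<\theta<2$, $t\ge1$, and $\Lambda=\{|\arg(\lambda-1)|<\pi/(2\theta)\}$. Let $X(\lambda)$ be holomorphic in $\Lambda$ with values in the $p$-th Schatten class of a Hilbert space, and assume*
$$\|X(\lambda)\|_p^p\le t|\lambda|^p,\qquad\|X(2)\|\le1/4.$$
*Let $N\ge3$ and $m\le N$ be integers. Suppose that for each integer $\lambda\in[N,2N]$ we have $\|(\mathrm I+X(\lambda))v\|\le e^{-5N}\|v\|$ on some $m$-dimensional subspace. Then $m\le C(p,\theta)\,t\,N^{\theta-1}$.*

*Proof.* Let $P_j$ be the orthogonal projection onto the subspace at $\lambda=j$. With $j,l$ ranging over the integers of $[N,2N]$, put
$$\tilde X(\lambda)=X(\lambda)-\sum_j\Big(\prod_{l\ne j}\frac{(\lambda-l)(j+l)}{(\lambda+l)(j-l)}\Big)(\mathrm I+X(j))P_j.$$
On $\Lambda$ each product is at most $(8N)^N/N!\le(8e)^N$ in modulus. So $\|\tilde X-X\|_1\le1/4$, and $\mathrm I+\tilde X(j)$ has a kernel of dimension at least $m$.

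The regularized determinant $d(\lambda)=\det_2(\mathrm I+\tilde X(\lambda))$ [12] is holomorphic and vanishes to order at least $m$ at each $j$. Weyl's inequality and the bound $|(1+x)e^{-x}|\le e^{C|x|^p}$ give $\log|d(\lambda)|\le Ct|\lambda|^p$. Since $\|\tilde X(2)\|\le1/2$, Weyl's inequality also gives $\log|d(2)|\ge-Ct$.

On $\Lambda$ we have $|\lambda|^p\le C\operatorname{Re}(\lambda^p)$. Hence $d(\lambda)e^{-Ct\lambda^p}$ is bounded by $1$ as a function of $\zeta=(\lambda-1)^\theta\in\Pi$. Dividing by the Blaschke factors of the points $\zeta_j=(j-1)^\theta$ and evaluating at $\zeta=1$, we get
$$e^{-Ct}\le\prod_j\Big(\frac{\zeta_j-1}{\zeta_j+1}\Big)^m\le\exp(-c\,mN^{1-\theta}).\qquad∎$$

The next lemma limits the number of independent flows that can decay rapidly over a given range of scales.

**Lemma 5.2.** *Given $a,L,r_0$ and $\varepsilon>0$, there is $\rho_1\in(0,r_0)$ such that for every $C_0$ there is $r_1>0$ with the following property. Let $\eta$ be $L$-Lipschitz with $\eta(0)=0$, let $r<r_1$, and put $m=\lceil|\log r|^{1+\varepsilon}\rceil$. If $\mathcal X\subset\mathcal S(\eta,r_0)$ is an $m$-dimensional space on which*
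$$E(\phi,\rho_1)\ge e^{-C_0m}E(\phi,r_0),\tag{5.1}$$
*then some $\phi\in\mathcal X$ satisfies $E(\phi,r)>\exp(-|\log r|^{2+2\varepsilon})\,E(\phi,r_0)$.*

*Proof.* Fix $1<p<\theta<2$ with $(1+\varepsilon)(2-\theta)>1$, and let $\Lambda$ be as in Lemma 5.1.

**Step 1: passage to a strip.** The domain
$$U_\rho=\{|x_2|<\rho,\ \eta(x_2)<x_1<5(L+1)\rho\}$$
is star-shaped with respect to the disc of radius $\rho/2$ about $z_c=4(L+1)\rho$. So (3.3) holds on it with constants depending only on $L$. A small $\rho$, with $U=U_\rho\subset B_{r_0}$, is fixed in Step 2.

Let $z(\xi)$ map the strip $\mathbb S=\{\xi_1+i\xi_2:0<\xi_2<\pi\}$ conformally onto $U$, with $z(-\infty)=0$ and $z(i\pi/2)=z_c$. The Riemann maps of these domains are uniformly bi-Hölder [19]. Take $r'=cr$ with $U_{r'}\subset B_r$. We can then choose $t_1\ge0$ and $\rho_1$, independent of $\eta$ and $r$, and an integer $1\le t\le C|\log r|$, such that
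$$|z|\ge\rho/2\Rightarrow\xi_1\ge-t_1,\qquad|z|\le2\rho_1\Rightarrow\xi_1\le-t_1-8,\qquad|z|\ge r'/2\Rightarrow\xi_1\ge-t.\tag{5.2}$$

**Step 2: the operators.** Let $\mathcal B$ be the Bergman space of $\mathbb S$, regarded as a real Hilbert space, and let $\mathcal P$ be the orthogonal projection of $L^2(\mathbb S)$ onto it. The operator $\mathsf D=d/d\xi$ is skew-adjoint on $\mathcal B$. Define
$$T_\lambda=\mathsf D(\mathsf D+\lambda)^{-1},\qquad\mathcal I_\lambda=z'\,(\mathsf D-\lambda)^{-1},\qquad\mathcal F_ju=\mathcal P\big((z'/\overline{z'})\,z^j\,\bar u\big).$$
Poincaré's inequality on $U$ gives $\|\mathcal I_1\|\le C\rho$. For real $\lambda>0$, the adjoint of $\mathcal I_\lambda$ is $(\mathsf D+1)(\mathsf D+\lambda)^{-1}\mathcal I_1^*$. Put
$$\mathcal G(\lambda)=\sum_{j\ge1}\frac{a^j}{j!}\big((\mathsf D+1)(\mathsf D+\lambda)^{-1}\mathcal I_1^*\big)^j\,(T_\lambda z^j+\mathcal F_j).$$
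On the complexification of $\mathcal B$ this is holomorphic for $\lambda\in\Lambda$. There $\|(\mathsf D+\lambda)^{-1}\|\le C/|\lambda|$, so $\|\mathcal G(\lambda)\|\le Ca\rho^2$ for small $\rho$.

Let $\mathcal F$ equal $\mathcal F_0$ on $\{z',iz'\}^\perp$ and vanish on $z'$ and $iz'$. By (3.3), $\|\mathcal F\|\le1-c$. Fix $\rho$ so that $\|\mathcal F+\mathcal G(\lambda)\|\le1-c/2$ on $\Lambda$.

Let $R=\{\xi\in\mathbb S:-t<\xi_1<0\}$. If a holomorphic function $G$ vanishes to order $k\ge1$ at each point $-j+i\pi/2$, $0\le j\le t$, then
$$\|G\|_{L^2(R)}\le Ck^{-1}\|G'\|_{L^2(\mathbb S)}.\tag{5.3}$$
Indeed, the analogue on a disc follows from the Taylor series. It transfers conformally to a fixed smooth simply connected subdomain of $\mathbb S$ containing $(-1,1)\times(0,\pi)$. Summing over translates gives (5.3).

Let $\mathcal Y$ be the space of $v\in\mathcal B$ that have a primitive $G$ vanishing to order $k_0$ at these points. Define $Kv=\mathcal P(1_RG)$ on $\mathcal Y$, and $K=0$ on $\mathcal Y^\perp$. By (5.3), $\|K\|\le C/k_0$, and for each $k$ the operator $K$ has norm at most $C/k$ on a subspace of codimension at most $Ctk$. Hence $\|K\|_p^p\le Ct$. Put
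$$X(\lambda)=\lambda\,(\mathrm I+\mathcal F+\mathcal G(\lambda))^{-1}(\mathcal F+\mathcal G(\lambda))\,K.$$
For a large constant $k_0$, we have $\|X(2)\|\le1/4$ and $\|X(\lambda)\|_p^p\le Ct|\lambda|^p$.

**Step 3: weighted flows.** Suppose that the conclusion fails, and put $\delta=\exp(-|\log r|^{2+2\varepsilon})$. Let $\phi\in\mathcal X$ with $E(\phi,r_0)=1$, so that $E(\phi,r)\le\delta$. Write
$$\Delta\phi-4a\phi=q+\bar q\quad\text{in }U,$$
with $q$ holomorphic and $\int_{U_{r'}}\operatorname{Im}q=0$. Then $q$ depends linearly on $\phi$. By (3.3), $\|q\|_{L^2(U_{r'})}\le C\delta$ and $\|q\|_{L^2(U)}\le C/r$.

In $B_{2\rho_1}$, the function $\phi$ differs from a solution of $\Delta w=4aw$ by at most $C\|q\|_{L^2(U\cap B_{2\rho_1})}$ in $H^2$. It also vanishes on a fixed disc. By (3.2) and (5.1), there is an integer $C_2$, depending on $C_0$, such that
$$\|q\|_{L^2(U\cap B_{2\rho_1})}\ge2e^{-N},\qquad N:=C_2m.$$
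For small $r$ we have $e^{2Nt}\delta\le1$. Below, $\lesssim$ hides fixed powers of $N$, $t$ and $1/r$, all of which are $e^{o(N)}$.

Fix an integer $\lambda\in[N,2N]$ and put $b=e^{\lambda t_1}$. Let $\chi(z)$ be a cutoff equal to $1$ on $B_{\rho/2}\setminus B_{r'}$ and supported in $B_{3\rho/4}\setminus B_{r'/2}$. Set
$$\tilde u=e^{-\lambda\xi}\chi qz',\qquad u=\mathcal P\tilde u.$$
The space $\mathcal B^\perp$ is the closure of $\partial C_c^\infty(\mathbb S)$. Hardy's inequality therefore gives $\|u-\tilde u\|\le C\|\operatorname{dist}(\cdot,\partial\mathbb S)\,\bar\partial\tilde u\|$. Since $\operatorname{dist}(\cdot,\partial\mathbb S)|z'|\le C$, we obtain from (5.2)
$$\|u-\tilde u\|\lesssim b,\qquad\|\tilde u\|\ge e^{7N}b.\tag{5.4}$$

**Step 4: the equation for $u$.** For $k\in\mathcal B$ define $h_j$ by $h_jz'=e^{-\lambda\xi}\mathcal I_\lambda^jk$. Then $dh_j/dz=h_{j-1}$ for $j\ge1$. Hence
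$$\Psi=\sum_{j\ge0}\frac{a^j\bar z^j}{j!}h_j$$
solves $\Delta\Psi=4a\Psi$ in $U$. Its $L^2$ norm on the image of $\{\xi_1>-\tau\}$ is at most $Ce^{\lambda\tau}\|k\|$. Since $\chi\phi\in H_0^2(U)$ vanishes near $0$, we have $\int_U\Psi\,(\Delta-4a)(\chi\phi)=0$. Estimating the commutator by (5.2), we find
$$\Big|\int_U\chi(q+\bar q)\Psi\Big|=\Big|\sum_{j\ge0}\frac{a^j}{j!}\int_{\mathbb S}\Big(e^{-2i\lambda\xi_2}\,\overline{z^j\tilde u}+\frac{\overline{z'}}{z'}\,\bar z^j\tilde u\Big)\mathcal I_\lambda^jk\Big|\lesssim b\|k\|.\tag{5.5}$$
By (5.4) we may replace $\tilde u$ by $u$.

For $f,k\in\mathcal B$ and a positive integer $\lambda$,
$$\int_{\mathbb S}e^{-2i\lambda\xi_2}\bar fk=\int_{\mathbb S}\overline{T_\lambda f}\,k.$$
This follows from Plancherel's theorem in $\xi_1$, because
$$\int_0^\pi e^{-2(\tau+i\lambda)y}dy=\frac\tau{\tau+i\lambda}\int_0^\pi e^{-2\tau y}dy\qquad(\tau\in\mathbb R).$$
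Taking real parts in (5.5) therefore gives
$$\|T_\lambda u+\mathcal F_0u+\mathcal G(\lambda)u\|\lesssim b.\tag{5.6}$$

**Step 5: counting.** Let $G=(\mathsf D+\lambda)^{-1}u$ and $v=G'=T_\lambda u$, so that $u=v+\lambda G$. By (5.4), $G$ differs in norm by $\lesssim b$ from
$$\int_0^\infty e^{-\lambda\tau}\tilde u(\xi-\tau)\,d\tau=e^{-\lambda\xi}\int_0^\infty(\chi qz')(\xi-\tau)\,d\tau.$$
This function vanishes for $\xi_1<-t$, and its norm on $\xi_1>0$ is at most $C\sqrt t\,\|q\|_{L^2(U)}$. Thus $\|G\|_{L^2(\mathbb S\setminus R)}\lesssim b$.

Now require that $u\perp z',iz'$ and that $G$ vanish to order $k_0$ at the points in (5.3). These are at most $Ct\le m/2$ linear conditions on $\phi$. Under them, $\|u-v-\lambda Kv\|\lesssim b$. Then (5.4) and (5.6) give
$$e^{7N}b\lesssim\|v\|,\qquad\|(\mathrm I+X(\lambda))v\|\lesssim b.$$
So $\phi\mapsto v$ is injective on this subspace, and for small $r$ we have $\|(\mathrm I+X(\lambda))v\|\le e^{-5N}\|v\|$ on a space of dimension at least $m/2$. The same holds after complexification.

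Lemma 5.1 gives $m^{2-\theta}\le C|\log r|$. For small $r$ this contradicts $(1+\varepsilon)(2-\theta)>1$. ∎

It remains to produce enough global flows satisfying (5.1).

**Lemma 5.3.** *Let $\omega\in\mathcal U(r_0,L)$, and let $B$ be a disc with $\overline{3B}\subset\Omega\setminus\overline\omega$. There is $C_0$ such that, for every $m\ge1$, the inequality $\|\mathcal M_\omega g\|_{L^2(B)}\ge e^{-C_0m}\|g\|$ holds on some $m$-dimensional space of tractions.*

*Proof.* Put $\mathcal Tg=\mathcal M_\omega g|_B$. For $h\in L^2(B)$, let $u\in\mathcal V(\omega)$ solve $\mathcal A(u,v)=\int_Bh\cdot v$ for all $v\in\mathcal V(\omega)$. Then $\mathcal T^*h$ is identified with the trace of $u$. Let $\|h\|=1$ and $\epsilon=\|\mathcal T^*h\|$.

Take a small rectangle $Q$, away from $\omega$ and $3B$, in which $\partial\Omega$ is a graph contained in $\Sigma$. Extend $u$ to $Q\setminus\Omega$ by a divergence-free field with $H^1$ norm at most $C\epsilon$. The traction of $u$ vanishes, so the extension solves the homogeneous equations in $Q$ up to a functional of norm $C\epsilon$. It is thus within $C\epsilon$ of an exact solution, which is $O(\epsilon)$ on $Q\setminus\Omega$. Applying (3.2) first in $Q$ and then in $\Omega\setminus(\overline\omega\cup\overline B)$, we get
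$$\|u\|_{L^2(3B\setminus2B)}\le C\epsilon^\vartheta.$$

Now let $h=\nabla f=\nabla^\perp\tilde f$, where $f,\tilde f$ are harmonic polynomials of degree at most $m$ vanishing at the centre of $B$. Take $\chi\in C_c^\infty(3B)$ equal to $1$ on $2B$, and test with $v=\nabla^\perp(\chi\tilde f)$. Since $\operatorname{div}u=0$,
$$1=\int u\cdot\big(-\nu\Delta v+\alpha v-\alpha\nabla(\chi f)\big).$$
The field in parentheses vanishes on $2B$ and is bounded by $C^m$. Hence $\|\mathcal T^*h\|\ge e^{-C_0m}\|h\|$ on a space of dimension $2m$. For $g=\mathcal T^*h$, the inequality $\|\mathcal Tg\|\|h\|\ge\|g\|^2$ completes the proof. ∎

Together, Lemmas 5.2 and 5.3 show that the power $2$ of $|\log r|$ in Theorem 4.3 cannot be increased for any Lipschitz wall. They also yield the stability estimate.

**Theorem 5.4.** *In the setting of Section 2.2, let $\omega\in\mathcal U(r_0,L)$ and $\varepsilon>0$. There is $\delta_0>0$, depending on $\omega$, $\varepsilon$ and the fixed data, such that*
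$$\mathfrak m_0(\omega,\delta)\le\exp\big(-|\log\delta|^{1/2-\varepsilon}\big)\qquad(0<\delta<\delta_0).$$

*Proof.* Let $\omega'$ be admissible in the definition of $\mathfrak m_0(\omega,\delta)$, and let $d=d_H(\overline\omega,\overline{\omega'})>0$. Label the two obstacles $\omega_1,\omega_2$ so that some $x\in\overline{\omega_2}$ is at distance $d$ from $\omega_1$. The point $x$ is the vertex of a convex cone $\mathcal C\subset\omega_2$ of fixed aperture and height.

We first show that $d\to0$ as $\delta\to0$, uniformly in $\omega'$. Fix $g$ with $\mathcal M_\omega g\ne0$, and a disc $B_*\Subset\Omega$ within distance $r_0/2$ of $\partial\Omega$. By analyticity, $\mathcal M_\omega g\not\equiv0$ on $B_*$. If $d\ge d_0$, then $\omega_2\setminus\overline{\omega_1}$ contains a disc of radius $cd_0$, on which $\mathcal M_{\omega_1}g=O(\delta)$ in $L^2$. In a connected Lipschitz domain, the points at distance more than $h$ from the boundary form a connected set when $h$ is small in terms of the Lipschitz character [3]. So (3.2), applied along a chain with a bounded number of discs, gives $\|\mathcal M_\omega g\|_{L^2(B_*)}\le C\delta^c$. This is impossible for small $\delta$.

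Now let $d$ be small. Every point of $\mathcal C$ is within distance $d$ of $\omega_1$. Hence there is $y\in\overline{\omega_1}$ with $|y-x|\le Cd$ and $B_d(y)\subset\mathcal C$. The segment $[x,y]$ meets $\partial\omega_1$ at a point $x_0$ with $|x_0-x|\ge d$. By convexity,
$$B_{2r}(x_0)\subset\omega_2,\qquad r=cd.$$
Moreover $\operatorname{dist}(x_0,\partial\omega)\le Cd$. This is clear if $\omega_1=\omega$. Otherwise $x_0\in\omega$, and the exterior cone of $\omega'$ at $x_0$ contains a point within $Cd$ of $x_0$ whose distance from $\omega'$ exceeds $d$. That point lies outside $\omega$.

Let $\rho_1$ be given by Lemma 5.2. Fix finitely many discs as in Lemma 5.3, such that every disc of radius $\rho_1$ centred within $\rho_1/2$ of $\partial\omega$ contains one of them.

Suppose that $\delta\le\exp(-|\log r|^{2+3\varepsilon})$, and put $m=\lceil|\log r|^{1+\varepsilon}\rceil$. Take the tractions given by Lemma 5.3 for one of the fixed discs inside $B_{\rho_1}(x_0)$. Since $\delta\le\frac12e^{-C_0m}$, the stream functions $\phi$ of $\mathcal M_{\omega_1}g$ in the chart at $x_0$ satisfy
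$$e^{-Cm}\|g\|\le E(\phi,\rho_1)\le E(\phi,r_0)\le C\|g\|.$$
They therefore form an $m$-dimensional space satisfying (5.1), with a larger constant. On the other hand, $\mathcal M_{\omega_2}g=0$ on $B_{2r}(x_0)$, so (3.1) gives
$$E(\phi,r)\le Cr^{-1}\delta\|g\|\le\exp(-|\log r|^{2+2\varepsilon})\,E(\phi,r_0).$$
This contradicts Lemma 5.2. Hence $|\log\delta|<|\log(cd)|^{2+3\varepsilon}$, that is,
$$d\le C\exp\big(-|\log\delta|^{1/(2+3\varepsilon)}\big).$$
Since $1/(2+3\varepsilon)>1/2-\varepsilon$, the theorem follows. ∎

## 6. Concluding remarks

For the obstacle of Theorem 4.4, the two estimates give
$$\lim_{\delta\to0}\frac{\log|\log\mathfrak m_j(\omega,\delta)|}{\log|\log\delta|}=\frac12\qquad(j=0,1),$$
and no admissible obstacle has a smaller exponent. For Lipschitz constant at least $3$ and small chart radius, complete internal data thus give stability better than any power of $1/|\log\delta|$, but in general worse than any power of $\delta$. With $a=0$, Theorem 4.3 also provides a Lipschitz boundary point at which every clamped biharmonic function of finite energy vanishes to infinite order.

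We have not closed the gap between the factor $\sqrt{\log|\log\delta|}$ in Theorem 4.4 and the loss $\varepsilon$ in Theorem 5.4. The first blocks of the construction have slopes of order one, so the example does not cover $C^1$ obstacles or small Lipschitz constants. Both proofs use complex analysis and do not address the three-dimensional problem.
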